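# An Elementary Lower Bound for State Tomography with Limited Entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning a $d$-dimensional state to trace distance $\varepsilon$ by adaptive measurements, each acting on at most $k$ copies. Keskin, Luo, Majid, and Radzihovsky, and independently Nayak and Zhou, showed that this takes order $\max\{d^3/(\sqrt k\varepsilon^2),\,d^2/\varepsilon^2\}$ copies. We give a short, self-contained proof that treats all dimensions and block sizes at once, with explicit constants.

The proof rests on two calculations. Integration by parts over a random unitary bounds the correlation between the estimate and the input by Fisher information. Expanding a square of swap operators bounds the Fisher information of a block. No representation theory, entropy inequality, concentration estimate, or amplification is used.

## 1 Introduction

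In state tomography, one measures copies of an unknown state in order to reconstruct its density matrix. Reaching trace distance $\varepsilon$ in dimension $d$ costs order $d^2/\varepsilon^2$ copies if they can all be measured together [HHJWY17, OW16]. It costs order $d^3/\varepsilon^2$ if they must be measured separately [GKKT20, CHLLS23].

Chen, Li, and Liu [CLL24] studied blocks of $k$ copies and proved a lower bound of order $d^3/(\sqrt k\varepsilon^2)$ for $k$ up to a small power of $1/\varepsilon$. Pelecanos, Spilecki, and Wright [PSW26] showed that order $\max\{d^3/(\sqrt k\varepsilon^2),d^2/\varepsilon^2\}$ copies suffice for all $k$. The matching lower bound was then found by Keskin, Luo, Majid, and Radzihovsky [KLMR26] and, in a rank-dependent form, by Nayak and Zhou [NZ26]. Both proofs construct and analyze a truncated Gaussian prior, and both need different arguments for small and large blocks. We ask:

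> *Does the optimal lower bound follow from a direct matrix calculation?*

### 1.1 Our Results

We show that it does. The model is that of [KLMR26].

**Definition 1.1 (Protocols with blocks of at most $k$ copies).** A protocol runs for a possibly random number $T$ of rounds. In round $j$ it uses its random seed and earlier outcomes to select a size $1\le t_j\le k$ and an arbitrary POVM, which it applies to $t_j$ unused copies of $\rho$. Only classical data pass between rounds. The protocol *uses at most $n$ copies* if $\sum_j t_j\le n$ almost surely. Its *transcript* $Y$ lists the seed and all outcomes.

**Problem 1.2 (Tomography).** From $Y$, compute a state $\widehat\rho$ such that, whatever the input $\rho$, we have $\frac12\|\widehat\rho-\rho\|_1\le\varepsilon$ with probability at least $2/3$.

**Theorem 1.3 (Lower bound for tomography with limited entanglement).** *Let $d\ge2$, $k\ge1$, and $0<\varepsilon\le1/72$. If a protocol as in Definition 1.1 solves Problem 1.2 using at most $n$ copies, then*

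$$
n\ \ge\ \frac{c\,d^3}{\varepsilon^2\min\{\sqrt k,d\}}
\ =\ c\max\left\{\frac{d^3}{\sqrt k\,\varepsilon^2},\frac{d^2}{\varepsilon^2}\right\},
\qquad c=5000^{-2}. \tag{1}
$$

This is the main theorem of [KLMR26], and our contribution is its proof. The two extensions in that paper follow with the same constant.

**Corollary 1.4 (Local lower bound).** *Fix a known state $\rho_\star\succeq I/(2d)$. Then (1) holds even if success is required only on states with $\|\rho-\rho_\star\|_{\rm op}\le18\varepsilon/d$.*

**Corollary 1.5 (Expected copy budget).** *In both statements, it suffices that the expected number of copies be at most $n$ on each input for which success is required.*

**Organization.** Section 2 outlines the argument, Section 3 compares it with earlier work, and Section 4 sets notation. Section 5 deduces the results from two bounds on a correlation. These bounds are proved in Sections 6 and 7, using an estimate for one block proved in Section 8.

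## 2 Technical Overview

### 2.1 The Main Theorem from Two Correlation Bounds

We give the protocol the state $I/d+\Delta$, where $\Delta$ has Haar-random eigenvectors and nonzero eigenvalues $\pm\alpha$, with $\alpha=18\varepsilon/d$. Let $A$ be the matrix sign of $\widehat\rho-I/d$. We show that

$$
\frac{4\varepsilon}{3}\ \le\ \mathbb E\operatorname{Tr}(A\Delta)\ \le\ 20\alpha^2\sqrt{dn\min\{\sqrt k,d\}}.
$$

The first inequality holds because a success contributes nearly $\|\Delta\|_1$, a failure costs at most $\|\Delta\|_1$, and success is at least twice as likely. For the second, we integrate by parts along rotations of $\Delta$, which bounds the correlation by the size of the score. The prior is invariant under rotations, so it contributes no score and no boundary term.

### 2.2 The Fisher Information in One Block

The score of a $t$-copy measurement is a rescaling of $G-t\rho$, where $G$ is a random positive semidefinite matrix with trace $t$ and mean $t\rho$. We need the sum of the squared eigenvalues of $G-t\rho$ to be $O(t^{3/2})$ on average.

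The idea is to bound cubes instead. Expanding a square shows that the absolute cubes of the eigenvalues sum to $O(t^2)$ on average. Their absolute values sum to $O(t)$, so Cauchy–Schwarz gives $O(t^{3/2})$ for the squares. The same cubic estimate also gives the bound $O(td)$ needed when $t>d^2$.

## 3 Related Work

**Tomography with limited entanglement.** The table compares the ingredients of the three proofs.

| Step | [KLMR26] | [NZ26] | This paper |
|---|---|---|---|
| Small blocks | Two Schur–Weyl estimates from [CLL24] | Binomial moments of order $\sqrt t$, bounded by symmetric subspace projectors | A third moment |
| Large blocks | Quantum Fisher information | Quantum Fisher information | The same third moment |
| Prior | Gaussian conditioned on its operator norm | Smoothly truncated Gaussian | A fixed matrix, randomly rotated |
| From Fisher information to error | Caffarelli's theorem, Gaussian concentration, and the log-Sobolev, Anderson, and Fano inequalities | Van Trees, a bound on the prior's information, amplification, and postprocessing | Integration by parts and the triangle inequality |

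The proof in [KLMR26] also invokes [HHJWY17] for small dimensions. The earlier papers contain results that we do not reprove, notably a mutual information bound in [KLMR26] and the dependence on rank in [NZ26].

**Fisher information in state estimation.** Trace bounds on the Fisher information of a measurement go back to Gill and Massar [GM00]. Our score formula and its centering at $t\rho$ are taken from [KLMR26], which extends a two-copy calculation of Zhu and Hayashi [ZH18]. Adding the scores of adaptive rounds is standard and is done in both [KLMR26] and [NZ26]. We derive these steps in full. The sums of swaps in Section 8 are Jucys–Murphy elements up to relabeling, but none of their theory is needed. The new step in the block bound is the cubic inequality of Lemma 8.2 and its use for all block sizes.

**Invariant priors.** Randomly rotated two-level spectra are familiar hard instances [HHJWY17, BCL20]. Lemma 7.3 is a version of the integration by parts behind the van Trees inequality [GL95]. Its closest antecedent is Wahl's inequality for principal subspaces under the Haar prior [Wah21]. Applying it to the sign of the estimated perturbation lets us handle trace distance and success probability $2/3$ directly.

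## 4 Preliminaries

### 4.1 Matrices

We use the trace, Frobenius, and operator norms, and the inner product $\langle X,Z\rangle=\operatorname{Tr}(XZ)$ on Hermitian matrices. Recall that $|\operatorname{Tr}(XZ)|\le\|X\|_{\rm op}\|Z\|_1$ and $\|[X,Z]\|_F\le2\|X\|_{\rm op}\|Z\|_F$.

Write $e_{ab}=|a\rangle\langle b|$. The matrices $e_{aa}$, together with $(e_{ab}+e_{ba})/\sqrt2$ and $\mathrm i(e_{ab}-e_{ba})/\sqrt2$ for $a<b$, form an orthonormal basis $\mathcal B$ of the Hermitian matrices. It satisfies

$$
\sum_{H\in\mathcal B}HXH=\sum_{a,b}e_{ab}Xe_{ba}=\operatorname{Tr}(X)\,I. \tag{2}
$$

Let $H^{(\ell)}$ denote $H$ acting on factor $\ell$ of $(\mathbb C^d)^{\otimes t}$. For a state $\sigma$ on this space, let $G(\sigma)$ be the sum of its $t$ one-copy marginals, called the *unfolded matrix* in [CLL24]. It is linear in $\sigma$, and

$$
G(\sigma)\succeq0,\qquad \operatorname{Tr}G(\sigma)=t,\qquad
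\operatorname{Tr}(HG(\sigma))=\sum_{\ell}\operatorname{Tr}(H^{(\ell)}\sigma). \tag{3}
$$

### 4.2 Measurements and Likelihoods

As in [KLMR26], outcome spaces are standard Borel and the protocol's choices are measurable in the history. By the Radon–Nikodym theorem, the POVM in round $j$ can be written as $M_j(\mathrm dz)=K_j(z)\nu_j(\mathrm dz)$. Here $\nu_j=\operatorname{Tr}M_j/d^{t_j}$ is a probability measure, and $K_j\succeq0$ has trace $d^{t_j}$ and is jointly measurable in the history and the outcome.

Let $\nu$ be the transcript law on input $I/d$. On input $\rho$, the transcript has density

$$
L_y(\rho)=\prod_{j=1}^{T}\operatorname{Tr}\big(K_j\,\rho^{\otimes t_j}\big) \tag{4}
$$

with respect to $\nu$, where $T$, $t_j$, and $K_j$ are determined by $y$. For fixed $y$, this is a polynomial in $\rho$ that is positive when $\rho\succ0$. We define the *cost* of a transcript as

$$
W=\sum_{j=1}^T t_j\min\{\sqrt{t_j},d\}.
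$$

## 5 Proof of the Main Lower Bound

Fix a state $\rho_\star\succeq I/(2d)$; for Theorem 1.3, take $\rho_\star=I/d$. Set $\alpha=18\varepsilon/d\le1/(4d)$. Let $\Delta_0$ be diagonal, with $\lfloor d/2\rfloor$ entries equal to $\alpha$, as many equal to $-\alpha$, and one zero if $d$ is odd. Draw a Haar-random unitary $U$ and put

$$
\Delta=U\Delta_0U^\dagger,\qquad \rho=\rho_\star+\Delta.
$$

Then $\operatorname{Tr}\Delta=0$, and since $2\lfloor d/2\rfloor\ge2d/3$,

$$
\rho\succeq\frac{I}{4d},\qquad \|\Delta\|_{\rm op}=\alpha,\qquad \|\Delta\|_1=\|\Delta_0\|_1\ge12\varepsilon. \tag{5}
$$

Run the protocol on $\rho$ and let $A=\operatorname{sign}(\widehat\rho-\rho_\star)$, with the sign applied to eigenvalues. This Hermitian matrix is a function of $Y$, and $\|A\|_{\rm op}\le1$. We keep this notation through Section 7.

*Proof of Theorem 1.3 and Corollary 1.4.* Propositions 6.1 and 7.1 below give, with expectations over both $\Delta$ and $Y$,

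$$
\frac{4\varepsilon}3\ \le\ \mathbb E\operatorname{Tr}(A\Delta)\ \le\ 20\alpha^2\sqrt{d\,\mathbb EW}
\ =\ \frac{6480\,\varepsilon^2}{d^{3/2}}\sqrt{\mathbb EW}. \tag{6}
$$

Hence $\mathbb EW\ge d^3/(4860\,\varepsilon)^2$. Since $W\le n\min\{\sqrt k,d\}$, this proves (1). ∎

*Proof of Corollary 1.5.* Abort the protocol, with an arbitrary output, just before it would exceed $n'$ copies. By Markov's inequality, it still succeeds with probability at least $2/3-n/n'$. It also satisfies $\mathbb EW\le n\min\{\sqrt k,d\}$. The two propositions give (6) with its left side lowered by $2\|\Delta_0\|_1n/n'$. Let $n'\to\infty$. ∎

## 6 The Correlation Lower Bound

**Proposition 6.1 (Correlation required for tomography).** *If the protocol succeeds with probability at least $2/3-\delta$, where $\delta\ge0$, then*

$$
\mathbb E\operatorname{Tr}(A\Delta)\ge\frac{4\varepsilon}3-2\delta\|\Delta_0\|_1.
$$

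*Proof.* Write $\widehat\Delta=\widehat\rho-\rho_\star$ and $r=\|\Delta_0\|_1\ge12\varepsilon$. We always have $\operatorname{Tr}(A\Delta)\ge-r$. On success, $\|\widehat\Delta-\Delta\|_1\le2\varepsilon$, so

$$
\operatorname{Tr}(A\Delta)\ge\operatorname{Tr}(A\widehat\Delta)-2\varepsilon=\|\widehat\Delta\|_1-2\varepsilon\ge r-4\varepsilon.
$$

The expectation is therefore at least $-r+(\tfrac23-\delta)(2r-4\varepsilon)\ge\tfrac13(r-8\varepsilon)-2\delta r$. ∎

## 7 Adaptive Protocols and the Correlation Upper Bound

**Proposition 7.1 (Correlation available to a protocol).** *Every protocol using a bounded number of copies satisfies*

$$
\mathbb E\operatorname{Tr}(A\Delta)\le20\alpha^2\sqrt{d\,\mathbb EW}.
$$

Call a Hermitian matrix-valued function $S$ a *score* for a positive function $f$ if the directional derivatives satisfy $\partial_F\log f=\operatorname{Tr}(FS)$ for all traceless Hermitian $F$. The proposition follows from two lemmas.

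**Lemma 7.2 (Score of a transcript).** *On states $\rho\succeq I/(4d)$, the likelihood $L_y$ has a score $S_y$ with*

$$
\mathbb E_\rho\|S_Y(\rho)\|_F^2\le96\,d^2\,\mathbb E_\rho W,
$$

*where $\mathbb E_\rho$ averages over the transcript on the fixed input $\rho$.*

**Lemma 7.3 (Integration by parts).** *Let $f$ be a polynomial that is positive on the unitary orbit of $\Delta_0$ and has score $S$ there. For every fixed Hermitian $A$,*

$$
2d\;\mathbb E_\Delta\big[f(\Delta)\operatorname{Tr}(A\Delta)\big]
=\mathbb E_\Delta\big[f(\Delta)\,\big\langle \mathrm i[\Delta,A],\ \mathrm i[\Delta,S(\Delta)]\big\rangle\big].
$$

*Proof of Proposition 7.1.* For each transcript $y$, apply Lemma 7.3 with $f(\Delta)=L_y(\rho_\star+\Delta)$ and $A=A(y)$. Integrating against $\nu(\mathrm dy)$ gives

$$
2d\;\mathbb E\operatorname{Tr}(A\Delta)
=\mathbb E\big\langle \mathrm i[\Delta,A],\,\mathrm i[\Delta,S_Y(\rho)]\big\rangle
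\le4\alpha^2\sqrt d\;\mathbb E\|S_Y(\rho)\|_F,
$$

because $\|\Delta\|_{\rm op}=\alpha$ and $\|A\|_F\le\sqrt d$. By (5) and Lemma 7.2, $\mathbb E\|S_Y(\rho)\|_F\le10d\sqrt{\mathbb EW}$. ∎

*Proof of Lemma 7.2.* For $j\le T$, define

$$
R_j=\rho^{\otimes t_j},\qquad
\sigma_j=\frac{R_j^{1/2}K_jR_j^{1/2}}{\operatorname{Tr}(K_jR_j)},\qquad
B_j=G(\sigma_j)-t_j\rho,
$$

and put $B_j=0$ for $j>T$. By the product rule,

$$
\partial_FR_j=R_j^{1/2}\sum_\ell\big(\rho^{-1/2}F\rho^{-1/2}\big)^{(\ell)}R_j^{1/2}.
$$

With (3), this gives $\partial_F\log\operatorname{Tr}(K_jR_j)=\operatorname{Tr}\big(F\rho^{-1/2}G(\sigma_j)\rho^{-1/2}\big)$. When $\operatorname{Tr}F=0$, we may replace $G(\sigma_j)$ here by $B_j$. So by (4),

$$
S_y(\rho)=\rho^{-1/2}\Big(\sum_jB_j\Big)\rho^{-1/2}
$$

is a score, and $\|S_y(\rho)\|_F\le4d\,\|\sum_jB_j\|_F$.

Given the history before round $j$, the outcome has density $\operatorname{Tr}(K_jR_j)$ with respect to $\nu_j$. The state $\sigma_j$ therefore has conditional mean $\int R_j^{1/2}K_jR_j^{1/2}\,\mathrm d\nu_j=R_j$. It follows that each $B_j$ has conditional mean zero, so $\mathbb E_\rho\langle B_j,B_{j'}\rangle=0$ for $j\ne j'$. Applying Theorem 8.1 below conditionally in each round gives

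$$
\mathbb E_\rho\Big\|\sum_jB_j\Big\|_F^2
=\sum_j\mathbb E_\rho\|B_j\|_F^2
\le\mathbb E_\rho\sum_{j\le T}3t_j\min\{\sqrt{t_j},2d\}
\le6\,\mathbb E_\rho W.
$$

Multiplying by $(4d)^2$ finishes the proof. ∎

*Proof of Lemma 7.3.* Fix $H\in\mathcal B$ and let $\Delta_s=e^{\mathrm isH}\Delta e^{-\mathrm isH}$. This matrix has the same law as $\Delta$, so

$$
\mathbb E_\Delta\big[f(\Delta_s)\,\langle A,\mathrm i[H,\Delta_s]\rangle\big]
$$

does not depend on $s$. The integrand is smooth and the orbit is compact, so we may differentiate under the expectation. At $s=0$, the derivative of $\Delta_s$ is the traceless Hermitian matrix $\mathrm i[H,\Delta]$. We obtain

$$
\mathbb E_\Delta\big[f\,\langle A,[H,[H,\Delta]]\rangle\big]
=\mathbb E_\Delta\big[f\,\langle A,\mathrm i[H,\Delta]\rangle\,\langle S,\mathrm i[H,\Delta]\rangle\big].
$$

Now sum over $H\in\mathcal B$. On the left, (2) and $\operatorname{Tr}\Delta=0$ give

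$$
\sum_H[H,[H,\Delta]]=\sum_H\big(H^2\Delta-2H\Delta H+\Delta H^2\big)=2d\,\Delta.
$$

On the right, use $\langle X,\mathrm i[H,\Delta]\rangle=\langle H,\mathrm i[\Delta,X]\rangle$ for $X=A$ and $X=S$, and then Parseval's identity. ∎

## 8 Fisher Information of a Block Measurement

**Theorem 8.1 (Variance of the unfolded matrix).** *Let $\rho$ be a full-rank state, and let $\sigma$ be a random state on $(\mathbb C^d)^{\otimes t}$ with $\mathbb E\sigma=\rho^{\otimes t}$. Then*

$$
\mathbb E\|G(\sigma)-t\rho\|_F^2\le3t\min\left\{\sqrt t,\ \frac1{2\lambda_{\min}(\rho)}\right\}.
$$

Only the mean of $\sigma$ is known, so we seek a bound that is affine in $\sigma$. Let $\mathsf{Swap}_{\ell m}$ exchange factors $\ell$ and $m$, and put $X_\ell=\sum_{m\ne\ell}\mathsf{Swap}_{\ell m}$.

**Lemma 8.2 (Cubic inequality).** *Every state $\sigma$ on $(\mathbb C^d)^{\otimes t}$ satisfies*

$$
\operatorname{Tr}\big(G(\sigma)^3\big)\le2t^2+\sum_{\ell=1}^t\operatorname{Tr}(\sigma X_\ell^2).
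$$

*Proof of Theorem 8.1.* Write $G=G(\sigma)$ and $B=G-t\rho$, so that $\mathbb EB=0$. The square $X_\ell^2$ is a sum of $t-1$ identities and $(t-1)(t-2)$ three-cycles. Each three-cycle has trace $\operatorname{Tr}(\rho^3)$ against $\rho^{\otimes t}$. Averaging Lemma 8.2 therefore gives

$$
\mathbb E\operatorname{Tr}(G^3)\le3t^2+t^3\operatorname{Tr}(\rho^3).
$$

Set $P=B+3t\rho=G+2t\rho$. Expanding the cube of $G=t\rho+B$ gives

$$
\operatorname{Tr}(G^3)=t^3\operatorname{Tr}(\rho^3)+3t^2\operatorname{Tr}(\rho^2B)+\operatorname{Tr}(PB^2).
$$

The middle term has mean zero, and hence

$$
\mathbb E\operatorname{Tr}(PB^2)\le3t^2. \tag{7}
$$

Since $P\succeq2t\lambda_{\min}(\rho)I$, this proves the second bound.

For the first bound, note that $\operatorname{Tr}P=3t$, and that $P-B=3t\rho$ and $P+B=2G+t\rho$ are positive semidefinite. In an eigenbasis of $B$, with eigenvalues $\beta_a$, we thus have $|\beta_a|\le P_{aa}$. By Cauchy–Schwarz,

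$$
\|B\|_F^2\le\sum_aP_{aa}|\beta_a|
\le\Big(\sum_aP_{aa}\Big)^{1/2}\Big(\sum_aP_{aa}\beta_a^2\Big)^{1/2}
=\sqrt{3t\operatorname{Tr}(PB^2)}.
$$

Jensen's inequality and (7) give $\mathbb E\|B\|_F^2\le3t^{3/2}$. ∎

*Proof of Lemma 8.2.* Choose a basis in which $G=G(\sigma)$ is diagonal, with entries $g_a\ge0$. Let $N_{ab}=\sum_\ell e_{ab}^{(\ell)}$, and write $\langle Z\rangle_\sigma=\operatorname{Tr}(\sigma Z)$. By (3),

$$
\langle N_{aa}\rangle_\sigma=g_a,\qquad \sum_\ell\big\langle (G^{(\ell)})^2\big\rangle_\sigma=\operatorname{Tr}(G^3).
$$

Since $\mathsf{Swap}_{\ell m}=\sum_{a,b}e_{ab}^{(\ell)}e_{ba}^{(m)}$,

$$
\sum_\ell G^{(\ell)}X_\ell
=\sum_{a,b}g_a\sum_{\ell\ne m}e_{ba}^{(m)}e_{ab}^{(\ell)}
=\sum_{a,b}g_a\big(N_{ab}^\dagger N_{ab}-N_{bb}\big)
=\sum_{a,b}g_aN_{ab}^\dagger N_{ab}-t^2I.
$$

The last step uses $\sum_ag_a=t$ and $\sum_bN_{bb}=tI$. In particular, this operator is Hermitian. Discard the positive semidefinite terms with $a\ne b$, and use $\langle N_{aa}^2\rangle_\sigma\ge\langle N_{aa}\rangle_\sigma^2=g_a^2$. This yields

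$$
\sum_\ell\big\langle G^{(\ell)}X_\ell\big\rangle_\sigma\ge\operatorname{Tr}(G^3)-t^2.
$$

Finally, expand a square:

$$
0\le\sum_\ell\big\langle(X_\ell-G^{(\ell)})^2\big\rangle_\sigma
\le\sum_\ell\langle X_\ell^2\rangle_\sigma-2\big(\operatorname{Tr}(G^3)-t^2\big)+\operatorname{Tr}(G^3).
$$

Rearranging proves the lemma. ∎
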